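# Logging Policy Design Without Overlap: A Sharp Tradeoff Between Computation and Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logging policy for off-policy evaluation can lower the mean squared error (MSE) of inverse propensity weighting by never sampling some actions. Douglas, Persson and Provost (2026) exhibit this effect but derive optimal policies only under overlap. We determine how much of the remaining improvement can be obtained efficiently when the designer minimizes the largest MSE over a list of target policies. Under two mild conditions, a polynomial-time design given $\kappa N$ observations, $\kappa\ge1$, comes within a factor $(1+\kappa^{-1/2})^2+\varepsilon$ of the best logging policy given $N$ observations. Any constant below $(1+\kappa^{-1/2})^2$ is NP-hard to achieve, even with one context, constant rewards and top-$k$ targets. The approximation threshold at equal sample sizes is therefore exactly 4, and no constant multiple of the data closes the gap. Unconditionally, the same curve gives the largest possible advantage of splitting traffic among several logging policies. The best split can be approximated arbitrarily well in polynomial time. For error averaged over a prior on targets, design remains hard to approximate, but 24 times the data closes the gap.

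## 1 Introduction

Off-policy evaluation (OPE) lets a firm estimate the value of a *target* policy from data gathered by a different *logging* policy. A firm that controls the logging policy makes two decisions: which actions to sample at all, and how often to sample each. Douglas, Persson and Provost (2026), henceforth DPP, settle the second decision for inverse propensity weighting (IPW) in several informational settings. They set the first aside by requiring *overlap*, so that every action a target may take is logged. They also show that overlap can cost accuracy and give a sufficient condition for keeping an action, but leave the optimal action set open.

As a running example, consider a platform with a list of candidate recommenders and a catalog full of new items. Some candidates promote only a few new items. If those items are logged with small propensities, one click can dominate the estimate, so it may be better to leave them out. Other candidates spread their mass over many new items, and leaving all of those out causes substantial bias. One logging policy has to serve both groups.

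This paper determines how well an efficient designer can resolve that conflict. The answer is the function
$$\alpha(\kappa)=\Big(1+\frac1{\sqrt\kappa}\Big)^2 .$$
With $\kappa$ times the sample size, an efficient designer can come essentially within a factor $\alpha(\kappa)$ of the optimal MSE, and no closer unless P = NP. For instance, guaranteeing a root-MSE within 10% of the optimum takes 100 times the data.

#### Summary of contributions.

Section 2 defines the design problem. Section 3 introduces a convex relaxation in which an action may be partly included.

Section 4 proves the main result. A threshold rule attains the factor $\alpha(\kappa)$ for the exact finite-sample MSE, and a reduction from hypergraph coloring shows that this factor is optimal. It follows that it is NP-hard to tell whether abandoning overlap gains nearly a factor of 4 or nearly nothing.

Section 5 lets the designer divide traffic at random among several logging policies. This can gain a factor approaching 4 over the best single policy, never gains more, and makes the design problem tractable. We then treat the prior-weighted objective of DPP, for which a bounded amount of extra data does suffice.

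## 2 Setting

Contexts $x\in\mathcal X$ arrive i.i.d. with probabilities $\Pr(x)$, and actions lie in $\mathcal A$. Both sets are finite. Rewards are Bernoulli with means $\mu(a,x)$. A target policy $\pi$ has value $V=\sum_{x,a}\Pr(x)\pi(a\mid x)\mu(a,x)$.

### 2.1 Inverse Propensity Weighting

Given $N$ observations from a logging policy $q$, the IPW estimator is
$$\hat V_{\rm IPW}(\pi\mid q)=\frac1N\sum_{n=1}^N\frac{\pi(A_n\mid X_n)}{q(A_n\mid X_n)}R_n .$$
We write $\mathrm{MSE}_N(\pi\mid q)=\mathbb E[(\hat V_{\rm IPW}-V)^2]$. The policy $q$ has overlap with $\pi$ if $q(a\mid x)>0$ whenever $\pi(a\mid x)>0$.

**Definition 1 (Traffic split).** A *split* $\sigma$ is a finitely supported distribution over logging policies. Each arrival is independently assigned a policy $q\sim\sigma$, and its IPW term uses the propensity of that policy.

### 2.2 Objective: Minimize the Largest MSE over a List of Targets

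The designer knows $\Pr(\cdot)$, $\mu$ and a list of *candidates* $\pi^1,\dots,\pi^m$, all given as explicit tables of rationals. The objective is
$$\mathrm{Err}_N(q)=\max_j\mathrm{MSE}_N(\pi^j\mid q).$$
This lies between two settings of DPP: a single known target, and a worst-case unrestricted target. We denote the infimum of $\mathrm{Err}_N$ over splits, over single policies, and over single policies that overlap every candidate by
$$\mathrm{SPLIT}_N\le\mathrm{OPT}_N\le\mathrm{OVL}_N .$$

We make two standing assumptions, both natural for click data and large catalogs.

* **(A1)** All reward probabilities are at most $3/4$.
* **(A2)** Each context has an *idle* action, which no candidate selects.

Only the upper bounds use these assumptions, and our hard instances satisfy them. A candidate with value zero has zero error under every design, so we discard such candidates.

## 3 MSE Decomposition and Fractional Designs

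### 3.1 Bias and Second Moment

Index context–action pairs by $i=(x,a)$, and write $p_i=\Pr(x)$, $\pi_i=\pi(a\mid x)$, and similarly $q_i$ and $\mu_i$. For a fixed candidate, set
$$b_i=p_i\pi_i\mu_i,\qquad c_i=p_i\pi_i^2\mu_i,\qquad B(q)=\sum_{i:q_i=0}b_i,\qquad M(q)=\sum_{i:q_i>0}\frac{c_i}{q_i}.$$
Then $V=\sum_i b_i$. One IPW term has mean $U=V-B$ and second moment $M$, so
$$\mathrm{MSE}_N=B^2+\frac{M-U^2}{N}=\Big(1-\frac1N\Big)B^2+\frac{M+2VB-V^2}{N}.\tag{1}$$
The same formula holds for a split, with $B$ and $M$ averaged over $q\sim\sigma$.

Formula (1) includes variation between contexts, which the variance expression of DPP leaves out. The two agree when there is one context, as in all of our lower bounds.

### 3.2 Relaxing the Action Set

**Definition 2 (Fractional design).** A *fractional design* $(w,q)$ consists of a policy $q$ and inclusion levels $w_i\in[q_i,1]$, with $w_i=0$ whenever $q_i=0$. Its error $F_N(\pi\mid w,q)$ is given by (1) with
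$$B=\sum_i b_i(1-w_i),\qquad M=\sum_{i:q_i>0}\frac{c_iw_i^2}{q_i}.$$

**Lemma 1 (Relaxation).**

(a) For every split $\sigma$ there is a fractional design with $F_N(\pi\mid w,q)\le\mathrm{MSE}_N(\pi\mid\sigma)$ for all candidates $\pi$.

(b) Every fractional design satisfies $B^2+M/(4N)\le F_N$ and $V^2\le4NF_N$.

(c) The maximum of $F_N$ over the candidates, or any weighted average of it, can be minimized within a factor $1+\varepsilon$ in polynomial time.

*Proof.* See Online Appendix A.1.

## 4 Logging Policy Design for a List of Targets

### 4.1 An Efficient Design

A fractional design is not a logging policy, but it indicates which actions to keep.

**Proposition 1 (Threshold rule).** *Let $N'\ge N$ and $\kappa=N'/N$. Given a fractional design $(w,q)$, delete every pair with $w_i\le1/(1+\sqrt\kappa)$ and renormalize $q$ in each context, using the idle action if nothing remains. The resulting policy $q'$ satisfies*
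$$\mathrm{MSE}_{N'}(\pi\mid q')\le\alpha(\kappa)\,F_N(\pi\mid w,q)\quad\text{for every candidate }\pi .$$

*Proof.* See Online Appendix A.2.

The rule lowers its threshold as more data become available. Combining it with Lemma 1 gives the following guarantee.

**Corollary 1.** *For every $\varepsilon>0$, one can compute in polynomial time a logging policy $q'$ with*
$$\mathrm{Err}_{\kappa N}(q')\le(1+\varepsilon)\,\alpha(\kappa)\,\mathrm{SPLIT}_N\le(1+\varepsilon)\,\alpha(\kappa)\,\mathrm{OPT}_N .$$

### 4.2 A Matching Lower Bound

One might expect a more careful search over action sets to do better. Our main result rules this out for every $\kappa$.

**Proposition 2 (Hardness).** *Fix rationals $\kappa\ge1$ and $\eta\in(0,3/4]$ and an integer $d\ge2$, and put $\tau=(\eta/d)^2$. For every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish*
$$\mathrm{OPT}_N\le(1+\varepsilon)\tau\qquad\text{from}\qquad\mathrm{OPT}_{\kappa N}\ge(\alpha(\kappa)-\varepsilon)\tau .$$
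*This holds with one context, $\mu\equiv\eta$, and each candidate uniform on a set of actions of one of two constant sizes.*

*Proof.* See Online Appendix A.3.

The error of a given policy can be computed from (1). Hence, unless P = NP, no polynomial-time algorithm guarantees $\mathrm{Err}_{\kappa N}(q)\le C\cdot\mathrm{OPT}_N$ for a constant $C<\alpha(\kappa)$. The threshold at equal sample sizes is $\alpha(1)=4$, and $\alpha(\kappa)>1$ for every $\kappa$.

DPP caution that a biased design can achieve a low MSE while collecting no useful signal. That does not drive this result. Every candidate has value $\eta$, so an MSE of $\tau$ corresponds to a relative error of $1/d$, which can be as small as we like.

The construction follows the running example. Narrow candidates have high variance unless most new items are omitted. Broad candidates have high bias unless each retains its share of logged items. Satisfying both amounts to finding a balanced coloring of a hypergraph.

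**Corollary 2 (Value of abandoning overlap).** *For every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{OPT}_N\le\mathrm{OVL}_N/(4-\varepsilon)$ from $\mathrm{OPT}_N\ge\mathrm{OVL}_N/(1+\varepsilon)$.*

*Proof.* See Online Appendix A.3.

This constant is also sharp. If abandoning overlap gains a factor above $4+\varepsilon$, then Corollary 1 finds a policy that beats every policy with overlap.

## 5 Logging Policy Design with Traffic Splits and Priors

### 5.1 Traffic Splits

When every policy in a split has overlap, running their average as one policy is at least as accurate. This follows from the proof of Lemma 1(a); compare Agarwal et al. (2017). Without overlap, a split can beat every single policy.

**Proposition 3 (Value of splitting).** *For $\kappa,\eta,d,\varepsilon$ as in Proposition 2, there is an explicit instance of the same form with*
$$\mathrm{SPLIT}_N\le(1+\varepsilon)\tau\qquad\text{and}\qquad\mathrm{OPT}_{\kappa N}\ge(\alpha(\kappa)-\varepsilon)\tau .$$
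*For $\kappa=1$, an even split between two policies suffices. With Corollary 1, the supremum of $\mathrm{OPT}_{\kappa N}/\mathrm{SPLIT}_N$ over instances is exactly $\alpha(\kappa)$.*

*Proof.* See Online Appendix A.3.

This statement needs no complexity assumption. A split can log an action for part of the traffic, so the bias from that action is no longer all or nothing. The same freedom removes the computational barrier.

**Proposition 4 (Computing a split).** *A split $\sigma$ with $\mathrm{Err}_N(\sigma)\le(1+\varepsilon)\,\mathrm{SPLIT}_N$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* See Online Appendix A.4.

### 5.2 Known $\Pr(\pi_t)$

DPP also consider a prior $\lambda$ over targets, and solve that problem in closed form under overlap. Let $\mathrm{Avg}_N(q)=\sum_j\lambda_j\mathrm{MSE}_N(\pi^j\mid q)$, and let $\mathrm{AVG}_N$ be its infimum over single policies.

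**Proposition 5 (Prior-weighted error).**

*(a) It is NP-hard to find $q$ with $\mathrm{Avg}_N(q)\le1.01\,\mathrm{AVG}_N$, even with one context and constant rewards.*

*(b) For every $\varepsilon>0$, one can compute in polynomial time a policy $q$ with $\mathrm{Avg}_{24N}(q)\le(1+\varepsilon)\,\mathrm{AVG}_N$.*

*Proof.* See Online Appendix A.5.

Both objectives are hard without overlap, but they respond differently to data. A constant multiple of the sample compensates for limited computation under the prior-weighted objective. Under the worst-case objective, no constant multiple does.

## 6 Discussion

In the simulations of DPP, which use one top-$k$ target, truncating the support does not improve on the variance-optimal policy. Corollary 2 shows that this finding does not extend to lists of top-$k$ targets. Unless P = NP, no efficient test even recognizes the lists for which it holds.

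The lower bounds do not depend on exact knowledge of the rewards. The error bounds for the good designs in Online Appendix A.3 hold for every $\mu\le\eta$. The hardness and the examples therefore persist if nature also chooses $\mu\in[0,\eta]^{\mathcal A}$.

A firm that can assign traffic at random to different action sets should consider doing so. It can then efficiently come within $1+\varepsilon$ of the best single policy, and sometimes do almost four times better, without changing its estimator. A firm restricted to one policy can use the threshold rule, whose worst-case guarantee cannot be improved efficiently.

## 7 Related work

The closest work is DPP, whose model and estimator we use. Tucker and Joachims (2023), Liu et al. (2024) and Gupta and Maji (2026) also optimize logging policies, including for several targets. These designs keep the estimator unbiased, so they do not trade omitted actions against variance. Sachdeva et al. (2020) study learning from logs whose support is already deficient. We know of no earlier approximation threshold for choosing the logging support.

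Another line of work fixes the propensities and selects the estimator. Kalavasis et al. (2024) prove that finding the best coarsened IPW estimator is NP-hard, even within exponential factors. In our problem the estimator is fixed, the propensities are chosen, and the threshold is a finite constant. For one target and a given logging policy, Ma et al. (2022) use a convex relaxation to select, up to a universal constant, the actions on which to apply importance weighting. This is the nearest antecedent of Proposition 1. Our inclusion levels can also be read as weight shrinkage (Su et al., 2020).

Several tools come from combinatorial optimization. Proposition 2 rests on the hypergraph coloring theorem of Guruswami and Lee (2018), and Proposition 5(a) on Håstad (2001). Threshold rounding is standard in prize-collecting problems (Bienstock et al., 1993), and randomized rounding is due to Raghavan and Thompson (1987). Proposition 4 combines the packing method of Garg and Könemann (2007) with knapsack rounding (Ibarra & Kim, 1975). Chandrasekaran and Jordan (2013) develop the general idea of trading data for computation.

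## 8 Conclusion and Future Work

Choosing which actions to log is provably harder than choosing propensities under overlap. For a list of targets, the curve $(1+\kappa^{-1/2})^2$ gives both the limit of efficient design and the largest gain from splitting traffic.

**Limitations.** The results concern worst-case instances and the unmodified IPW estimator. They are not lower bounds for all estimators. The upper bounds assume (A1) and (A2), and we do not constrain the reward earned during logging. We do not claim that the constants in Proposition 5 are sharp.

**Future work.** The exact threshold for the prior-weighted objective remains open, as does the threshold when reward probabilities approach one. It would also be useful to know how few policies a near-optimal split needs.

## References

Agarwal, A., Basu, S., Schnabel, T., & Joachims, T. (2017). Effective evaluation using logged bandit feedback from multiple loggers. *KDD*.

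Bienstock, D., Goemans, M. X., Simchi-Levi, D., & Williamson, D. (1993). A note on the prize collecting traveling salesman problem. *Mathematical Programming, 59*.

Chandrasekaran, V., & Jordan, M. I. (2013). Computational and statistical tradeoffs via convex relaxation. *PNAS, 110*.

Douglas, C., Persson, J., & Provost, F. (2026). Logging policy design for off-policy evaluation. arXiv:2605.15108.

Garg, N., & Könemann, J. (2007). Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing, 37*.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric algorithms and combinatorial optimization*. Springer.

Gupta, S., & Maji, S. (2026). Variance-optimal counterfactual policy design for sample-efficient online A/B testing. arXiv:2611.24757.

Guruswami, V., & Lee, E. (2018). Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica, 38*. Also ECCC TR14-043.

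Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM, 48*.

Ibarra, O. H., & Kim, C. E. (1975). Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM, 22*.

Kalavasis, A., Mehrotra, A., & Zampetakis, M. (2024). Smaller confidence intervals from IPW estimators via data-dependent coarsening. arXiv:2410.01658.

Liu, S. D., Chen, C., & Zhang, S. (2024). Efficient multi-policy evaluation for reinforcement learning. arXiv:2408.08706.

Ma, C., Zhu, B., Jiao, J., & Wainwright, M. J. (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory, 68*.

Raghavan, P., & Thompson, C. D. (1987). Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica, 7*.

Sachdeva, N., Su, Y., & Joachims, T. (2020). Off-policy bandits with deficient support. *KDD*.

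Su, Y., Dimakopoulou, M., Krishnamurthy, A., & Dudík, M. (2020). Doubly robust off-policy evaluation with shrinkage. *ICML*.

Tucker, A. D., & Joachims, T. (2023). Variance-minimizing augmentation logging for counterfactual evaluation in contextual bandits. *WSDM*.

# Online Appendix

## A Proofs

### A.1 Proof of Lemma 1

(a) For $\tilde q\sim\sigma$, put $w_i=\Pr(\tilde q_i>0)$ and $q_i=\mathbb E\tilde q_i$. This is a fractional design with the same $B$ as $\sigma$. By Cauchy–Schwarz,
$$w_i^2\le q_i\,\mathbb E\big[\mathbf 1\{\tilde q_i>0\}/\tilde q_i\big],$$
so its $M$ is no larger.

(b) We have $c_ip_i\mu_i=b_i^2$, and $\sum_ip_iq_i\mu_i\le3/4$ by (A1). Hence, for any $\varphi_i\ge0$ that vanish where $q_i=0$, Cauchy–Schwarz gives
$$\sum_{i:q_i>0}\frac{c_i\varphi_i}{q_i}\ge\frac43\Big(\sum_ib_i\sqrt{\varphi_i}\Big)^2.\tag{2}$$
Taking $\varphi_i=w_i^2$ yields $U^2\le\frac34M$. Thus $M-U^2\ge M/4$, which proves the first claim, and $M-U^2\ge U^2/3$. Therefore
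$$V^2=(B+U)^2\le(1+3N)\Big(B^2+\frac{U^2}{3N}\Big)\le4NF_N .$$

(c) The second form of (1) is convex in $(w,q)$, because $B$ is affine and $w_i^2/q_i$ is convex. By (b), the objective is at least $L$, the corresponding maximum or average of $V_j^2/(4N)$.

The design with $w\equiv1$ and uniform $q$ has objective at most $|\mathcal A|$. Mixing it into any design with weight $\gamma=\varepsilon L/(2|\mathcal A|)$ adds at most $\varepsilon L/2$ to the objective and ensures $q_i\ge\gamma/|\mathcal A|$ for all $i$. On the polytope with these extra constraints, the objective has a Lipschitz constant of polynomial bit length. The ellipsoid method (Grötschel et al., 1988) minimizes it to additive error $\varepsilon L/2$ in polynomial time. ∎

### A.2 Proof of Proposition 1

Fix a candidate. Unprimed quantities refer to $(w,q)$ and primed ones to $q'$. Put $s=\sqrt\kappa\ge1$ and $\alpha=\alpha(\kappa)$. Then
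$$\sqrt\alpha=\frac{1+s}{s},\qquad\frac\alpha N=\frac{(1+s)^2}{N'},\qquad N'\ge s^2 .$$

Let $u_i=(1+s)w_i$, so the retained pairs form the set $S=\{i:u_i>1\}$. On $S$, write $u_i=1+s\theta_i$ with $\theta_i\in(0,1]$. Define the nonnegative numbers
$$P=\sum_Sb_i\theta_i,\quad D=\sum_Sb_i(1-\theta_i),\quad Y=\sum_{S^c}b_iu_i,\quad Z=\sum_{S^c}b_i(1-u_i).$$
They sum to $V$, and
$$U'=P+D,\qquad B'=Y+Z,\qquad(1+s)U=Y+D+(1+s)P .$$

*Bias.* Subtracting the last identity from $(1+s)V$ gives $(1+s)B=s(B'+D)+Z$. Hence $\sqrt\alpha B\ge B'+D$. Since $B'\ge Y$ and $N'\ge s^2\ge1$,
$$N'(\alpha B^2-B'^2)\ge s^2D^2+2DY.\tag{3}$$

*Second moment.* Renormalizing only raises the retained propensities, so $M'\le\sum_Sc_i/q_i$. Put $\rho=\sqrt{s^2+2s}$ and $\varphi_i=u_i^2-\mathbf 1\{i\in S\}$. On $S$ we have $\varphi_i=2s\theta_i+s^2\theta_i^2\ge\rho^2\theta_i^2$. By (2),
$$(1+s)^2M-M'\ge\tfrac43(Y+\rho P)^2.\tag{4}$$

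*Combination.* Equations (1), (3) and (4) give
$$
\begin{aligned}
N'(\alpha F_N-\mathrm{MSE}_{N'})
&\ge s^2D^2+2DY+\tfrac43(Y+\rho P)^2-\big(Y+D+(1+s)P\big)^2+(P+D)^2\\
&=\tfrac13Y^2+2\big(\tfrac43\rho-1-s\big)YP+(sD-P)^2+\big(\tfrac13\rho^2-1\big)P^2 .
\end{aligned}
$$
Because $s\ge1$, we have $\rho^2\ge3$ and $\rho^2=(1+s)^2-1\ge\frac34(1+s)^2$. Every term is therefore nonnegative. ∎

### A.3 Proofs of Propositions 2 and 3 and Corollary 2

A set of vertices in a hypergraph is *independent* if it contains no edge. We use the following published result.

**Theorem (Guruswami & Lee, 2018).** *Fix integers $Q,g\ge2$ and $\delta>0$. Given a $Qg$-uniform hypergraph, it is NP-hard to distinguish two cases:*

* *There is a coloring with $g$ colors in which every edge has at least $Q-1$ vertices of each color.*
* *Every independent set contains at most a $\delta$ fraction of the vertices.*

**Construction.** Fix integers $g,\ell,h$ with $1\le\ell\le g/2$ and $h\ge g$, and put
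$$t=\ell/g,\qquad k_1=d\ell h,\qquad k_2=d(g-\ell)h^3 .$$
Note that $g\le k_1\le k_2$ and $gh^3\le k_2$.

Let $H$ be a $gh^3$-uniform hypergraph on $n\ge d^2h^4k_2$ vertices, such that $N=n/(\eta h^2)$ and $\kappa N$ are integers. There is one context, and $\mu\equiv\eta$. The actions are an idle action, an ordered *pool* of $k_2$ actions, and an *item* $(v,i)$ for each vertex $v$ and each $i\in\mathbb Z_g$. There are two kinds of candidates.

* For each vertex $v$, a *narrow* candidate is uniform on $k_1$ actions: the $g$ items $(v,i)$ and the first $k_1-g$ pool actions.
* For each edge $e$ and each $i\in\mathbb Z_g$, a *broad* candidate is uniform on $k_2$ actions: the items $(v,i)$ with $v\in e$ and the first $k_2-gh^3$ pool actions.

**Lemma 2.** *The following hold, with implied constants depending only on $g$.*

*(i) $\mathrm{SPLIT}_N\le(1+O(1/h))\tau$, using an even split among $g$ policies.*

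*(ii) If $H$ has a $g$-coloring with at least $h^3-1$ vertices of each color in every edge, then $\mathrm{OPT}_N\le(1+O(1/h))\tau$.*

*(iii) If every independent set has at most $n/h$ vertices, then*
$$\mathrm{OPT}_{\kappa N}\ge\Big(\min\Big\{\frac1{(1-t)^2},\frac1{\kappa t^2}\Big\}-O(1/h)\Big)\tau .$$

*(iv) $\mathrm{OVL}_N=(t^{-2}+O(1/h))\tau$.*

*Proof.* For a map $\chi$ from the vertices to $\mathbb Z_g$, define a policy $q_\chi$ as follows. It logs item $(v,i)$ exactly when $\chi(v)+i\in\{0,\dots,\ell-1\}$ modulo $g$, so it logs $\ell$ items per vertex. Each logged item gets probability $(1-1/h)/(\ell n)$, and each pool action gets $1/(hk_2)$. We bound its error using $\mathrm{MSE}_N\le B^2+M/N$.

For any candidate, the pool contributes no bias, and it contributes at most $\eta hk_2/N\le\tau/h$ to $M/N$.

A narrow candidate has $B\le g\eta/k_1\le g\sqrt\tau/h$. Its items contribute
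$$\ell\cdot\frac{\eta}{k_1^2}\cdot\frac{\ell n}{1-1/h}\cdot\frac{\eta h^2}{n}=\frac{\tau}{1-1/h}\tag{5}$$
to $M/N$. The items of a broad candidate contribute at most
$$gh^3\cdot\frac{\eta}{k_2^2}\cdot\frac{\ell n}{1-1/h}\cdot\frac{\eta h^2}{n}=\frac{g\ell\,\tau}{(g-\ell)^2(h-1)}\le\frac{2\tau}{h-1}.\tag{6}$$
If $z$ items of a broad candidate are unlogged, its bias is
$$B=\frac{z\eta}{k_2}=\frac{z\sqrt\tau}{(g-\ell)h^3}.\tag{7}$$

(i) Split evenly among the $g$ policies $q_\chi$ with $\chi$ constant. The bounds above survive averaging. Each item is unlogged with probability $1-t$, so $z$ has mean $(g-\ell)h^3$. By (7), every broad candidate has $B=\sqrt\tau$.

(ii) Let $\chi$ be the given coloring. For each $i$, the items of exactly $\ell$ colors are logged. Hence $z\le gh^3-\ell(h^3-1)$, and (7) gives $B\le(1+h^{-3})\sqrt\tau$.

(iii) Let $q$ be any logging policy. If some broad candidate has none of its items logged, then by (7) its squared bias is at least $\tau/(1-t)^2$.

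Otherwise, for each $i$ the set $\{v:q(v,i)=0\}$ is independent. At least $(1-1/h)gn$ items are then logged. By Cauchy–Schwarz, their reciprocal propensities sum to at least $((1-1/h)gn)^2$. The $n$ narrow candidates partition the items, so one of them has
$$\frac M{\kappa N}\ge\frac{\eta}{k_1^2}\,(1-1/h)^2g^2n\cdot\frac{\eta h^2}{\kappa n}=\frac{(1-1/h)^2\tau}{\kappa t^2}.$$
The term subtracted in (1) is $U^2/(\kappa N)\le\eta^2/N\le\tau/h$.

(iv) A policy with overlap logs every item, so the preceding calculation with $\kappa=1$ gives the lower bound. For the upper bound, give each item probability $(1-1/h)/(gn)$ and each pool action $1/(hk_2)$. There is no bias, (5) is multiplied by $t^{-2}$, and the bound (6) is multiplied by $t^{-1}$. ∎

**Proof of Proposition 2.** At $t=1/(1+\sqrt\kappa)\le1/2$, both terms of the minimum in (iii) equal $\alpha(\kappa)$. Choose $\ell/g\le1/2$ close enough to this value that the minimum exceeds $\alpha(\kappa)-\varepsilon/2$. Then choose $h$ so that every $O(1/h)$ term is below $\varepsilon/2$.

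Apply the Guruswami–Lee theorem with $Q=h^3$ and $\delta=1/h$. Replacing the hypergraph by a constant number of disjoint copies preserves both of its cases and secures the size and integrality conditions on $n$. The construction has polynomial size, and parts (ii) and (iii) give the stated gap. ∎

**Proof of Proposition 3.** Use the same parameters, with $g=2$ and $\ell=1$ when $\kappa=1$. Let $H$ be the complete $gh^3$-uniform hypergraph on an admissible number $n$ of vertices. Its independent sets have fewer than $gh^3\le n/h$ vertices. Apply (i) and (iii). ∎

**Proof of Corollary 2.** Take $\kappa=1$, $g=2$ and $\ell=1$ in the reduction. By (iv), $\mathrm{OVL}_N=(4+O(1/h))\tau$ in both cases. Compare this with (ii) and (iii), and take $h$ large. ∎

### A.4 Proof of Proposition 4

We first show that nonnegative linear combinations of biases and second moments can be nearly minimized.

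**Lemma 3.** *Let $\beta_i,\gamma_i\ge0$ be rationals that vanish on idle actions, with $\beta_i=0$ whenever $\gamma_i=0$. The cost*
$$\sum_{i:q_i=0}\beta_i+\sum_{i:q_i>0}\frac{\gamma_i}{q_i}$$
*can be minimized over policies within a factor $1+\varepsilon$, in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* The cost separates across contexts, so fix one context and ignore actions with $\gamma_i=0$. By Cauchy–Schwarz, a policy with support $S$ costs at least $\beta(S^c)+(\sum_S\sqrt{\gamma_i})^2$.

Round $\sqrt{\gamma_i}$ up to $\rho_i\le(1+\delta)\sqrt{\gamma_i}$, using $O(\log(1/\delta))$ significant bits. The policy $q\propto\rho$ on $S$ costs at most $\beta(S^c)+\rho(S)^2$. For $S=\varnothing$, use the idle action.

Try $S=\varnothing$, and try each budget $T$ in a geometric grid of ratio $1+\delta$ covering $[\min_i\rho_i,\sum_i\rho_i]$. For a given $T$, round the $\rho_i$ up to multiples of $\delta T/|\mathcal A|$. Dynamic programming then minimizes $\beta(S^c)$ among sets of rounded size at most $(1+\delta)T$.

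If the optimal support $S^*$ is nonempty, some $T$ lies in $[\rho(S^*),(1+\delta)\rho(S^*)]$. For that budget $S^*$ is feasible. The set found thus has $\beta(S^c)\le\beta(S^{*c})$ and $\rho(S)\le(1+\delta)^2\rho(S^*)$. The total loss is a factor of at most $(1+\delta)^6$. ∎

**Reduction to linear constraints.** Assume that $1/\varepsilon\ge20$ is an integer. Suppose for now that we know a rational $y>0$ with $y^2>\mathrm{SPLIT}_N$. For each candidate $j$ and each $z\in\{0,\varepsilon y,2\varepsilon y,\dots,2y\}$, define
$$f_{j,z}(\sigma)=\frac{2(1-\frac1N)zB_j+(M_j+2V_jB_j)/N}{y^2+(1-\frac1N)z^2+V_j^2/N}.$$
Let $J$ be the number of these functions. They are nonnegative and linear in $\sigma$. By Lemma 1(a) and (b), each denominator is at most $9y^2$. By (1), the numerator minus the denominator equals
$$\mathrm{MSE}_N(\pi^j\mid\sigma)-y^2-\Big(1-\frac1N\Big)(B_j-z)^2 .$$
So a split with error at most $y^2$ satisfies $f\le1$ for all these $f$.

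Conversely, suppose that all $f(\sigma)\le1+5\varepsilon$. Then, for every $j$ and $z$,
$$B_j^2\le\mathrm{MSE}_N(\pi^j\mid\sigma)\le(1+45\varepsilon)y^2+(B_j-z)^2 .$$
Taking $z=2y$ shows that $B_j\le2y$. Taking $z$ nearest to $B_j$ then gives $\mathrm{Err}_N(\sigma)\le(1+46\varepsilon)y^2$.

**Solving the constraints.** Start with weights $\omega_f=1$. Repeat the following steps until the sum $\Theta$ of the step sizes is at least $\varepsilon^{-2}\ln J$.

1. Use Lemma 3 to find $q$ with $\sum_f\omega_ff(q)\le(1+\varepsilon)\sum_f\omega_f$. This succeeds because some split has all $f\le1$, so some policy in its support has weighted sum at most $\sum_f\omega_f$.
2. Record $q$ with step size $\theta=1/\max\{1,\max_ff(q)\}$, and multiply each $\omega_f$ by $1+\varepsilon\theta f(q)$.

Let $L_f$ be the sum of $\theta f(q)$ over the steps so far. Since $1+\varepsilon x\ge(1+\varepsilon)^x$ on $[0,1]$, at all times
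$$(1+\varepsilon)^{L_f}\le\omega_f\le\sum_{f'}\omega_{f'}\le Je^{\varepsilon(1+\varepsilon)\Theta}.$$
Each step adds 1 to $\Theta$ or to some $L_f$, so there are $O(J\varepsilon^{-2}\ln J)$ steps. The weights stay in $[1,J^{O(1/\varepsilon)}]$, so the policies from Lemma 3 have polynomial encoding length.

At termination $\ln J\le\varepsilon^2\Theta$. Using $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$, we obtain
$$L_f/\Theta\le(1+\varepsilon)(1+2\varepsilon)\le1+5\varepsilon .$$
The split that gives each recorded policy probability $\theta/\Theta$ therefore has error at most $(1+46\varepsilon)y^2$.

**Choosing $y$.** Let $V_{\max}=\max_jV_j$. Lemma 1 and the always-idle policy give $V_{\max}^2/(4N)\le\mathrm{SPLIT}_N\le V_{\max}^2$. Try values of $y$ in a geometric grid of ratio $1+\varepsilon$, abandon any run in which step 1 fails, and return the best split found. Some value lies in $(\sqrt{\mathrm{SPLIT}_N},(1+\varepsilon)\sqrt{\mathrm{SPLIT}_N}]$. Rescaling $\varepsilon$ completes the proof. ∎

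### A.5 Proof of Proposition 5

(a) Håstad (2001) proves that approximating Max-Cut within any constant ratio above $16/17$ is NP-hard. Let $G$ be a graph without isolated vertices, and let $\phi^*\ge1/2$ be the largest fraction of its edges in a cut.

Take two disjoint copies of $G$ and replace each vertex $v$ by $\deg(v)$ actions. Let $n$ be the number of these actions. Add an idle action, and set $\mu\equiv1/2$ and $N=n$. To draw a target, choose a uniform edge and then a uniform action from each endpoint. The target is uniform on these two actions. Each action belongs to the target with probability $2/n$.

Suppose that $q$ omits a fraction $\xi$ of the $n$ actions, and let $\phi$ be the probability that it omits exactly one of the target's two actions. Place each vertex independently on the first side of a cut, with probability equal to the fraction of its actions that are omitted. The expected fraction of edges cut is $\phi$, so $\phi\le\phi^*$.

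Averaging over the prior, and using Cauchy–Schwarz for the middle bound,
$$16\,\mathbb EB^2=4\xi-\phi,\qquad16\,\mathbb EM/N\ge4(1-\xi)^2,\qquad0\le16\,\mathbb EU^2/N\le4/n .$$
Hence
$$16\,\mathrm{Avg}_N(q)\ge3-\phi+(2\xi-1)^2-4/n .$$

Now omit one side of a maximum cut in the first copy and the other side in the second copy, and log the remaining non-idle actions uniformly. Then $\xi=1/2$, $\phi=\phi^*$, and the middle bound is an equality. Thus $16\,\mathrm{AVG}_N\le3-\phi^*$. A $1.01$-approximate policy therefore has
$$\phi^*\ge\phi\ge\phi^*-0.01(3-\phi^*)-4/n\ge0.95\,\phi^*-4/n .$$
For large $n$, this approximates Max-Cut within a constant ratio above $16/17$.

(b) Let $(w,q)$ be the fractional design from Lemma 1(c) for the prior-weighted objective. It has all $q_i>0$. Keep each pair $i$ independently with probability $1-(1-w_i)^2\le2w_i$, and let $z_i$ indicate that it is kept.

Put $\nu_i=q_i/w_i\le1$, and let $T_x$ be the sum of $z_i\nu_i$ over the pairs in context $x$. Define $q'_i=z_i\nu_i/T_x$, using the idle action if $T_x=0$. For each candidate,
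$$\mathbb EB'^2=\sum_ib_i^2(1-w_i)^2+\sum_{i\ne i'}b_ib_{i'}(1-w_i)^2(1-w_{i'})^2\le B^2 .$$
Since $w_i\nu_i=q_i$ sums to one in each context, $\mathbb E[T_x\mid z_i=1]\le1+2=3$. Therefore
$$\mathbb EM'=\sum_i\frac{c_i\,\mathbb E[z_iT_x]}{\nu_i}\le6\sum_i\frac{c_iw_i^2}{q_i}=6M .$$
By Lemma 1(b),
$$\mathbb E\Big[B'^2+\frac{M'}{24N}\Big]\le B^2+\frac M{4N}\le F_N .$$

The prior average of $B'^2+M'/(24N)$ is an upper bound on $\mathrm{Avg}_{24N}(q')$ and is an explicit quadratic polynomial in $z$. Fix the $z_i$ one at a time without increasing its conditional expectation. By Lemma 1(a) and (c), the resulting policy satisfies $\mathrm{Avg}_{24N}(q')\le(1+\varepsilon)\,\mathrm{AVG}_N$. ∎
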